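# How Early Can Fine-tuning Stop? Sharp Limits for Rules That Read the Loss Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Raskutti (2026) bound the error of early-stopped fine-tuning by $O(N^{-1/2})$. They expect the faster rate $N^{-2\beta/(2\beta+1)}$ when the kernel eigenvalues decay like $k^{-2\beta}$. We determine how much of this improvement is compatible with stopping after few epochs, when the decision is made from the training and validation losses, recorded to accuracy $1/N$.

If a rule halts within $N^\gamma$ steps on even one easy task, its worst-case error is at least $N^{-1/2-\gamma(1/2-1/(8\beta))-o(1)}$, until this meets the minimax rate. A simple rule attains this exponent without knowing the spectrum, the noise level or the norm of the target. The exponent $1/2$ therefore cannot be improved by any rule that stops after $N^{o(1)}$ epochs on an easy task. The shortest waiting time compatible with the minimax rate is $N^{\gamma_*+o(1)}$, where
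$$\gamma_*=\frac{4\beta(2\beta-1)}{(2\beta+1)(4\beta-1)}.$$
This is polynomially shorter than the classical optimal stopping time.

## 1 Introduction

Fine-tuning of a pretrained model usually ends after a few epochs, once the loss curves look flat. Sun and Raskutti (2026) study this practice by reducing the training of a wide transformer to gradient descent with its Neural Tangent Kernel (NTK). Their theorems give squared error $O(N^{-1/2})$ at a stopping time that cannot be computed.

Their Section 6 makes three further points: few epochs should suffice, a hold-out rule should decide when to stop, and faster eigenvalue decay should give a faster rate. Can all three hold at once? Flat curves may mean that the task has been learned. They may also mean that part of it is being learned too slowly to see. We ask how long a rule must wait to tell these cases apart. Our contributions are:

1. We prove a lower bound for every rule that reads the two loss curves. It holds under random design, for every bounded kernel with polynomial eigenvalue decay, and at every easy target (Theorem 1).
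2. We give a matching rule. It monitors the training loss at step $t$ plus half the generalization gap at step $2t$ (Theorem 2).
3. For an explicit kernel, we show that the lower bound survives any polynomial accuracy in the recorded losses (Theorem 3).

## 2 RELATED WORK

**Early stopping theory.** Raskutti, Wainwright and Yu (2014) attain the minimax rate with a stopping time computed from the kernel spectrum, the noise level and a norm bound. Caponnetto and Yao (2010) obtain adaptive rates by validation along a precomputed path. Neither method shortens the run when the task is easy.

Residual-based rules can do so, but the plain discrepancy principle has an error floor of order $N^{-1/2}$. Smoothed residuals remove this floor (Celisse and Wahl, 2021; Nguyen and Mücke, 2026). They use the noise level and a smoothing operator, so they need more than the loss curves. Rules based on the curves themselves, such as those of Prechelt (1998), have mainly been studied empirically.

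**Lower bounds for sequential rules.** The closest earlier work is Blanchard, Hoffmann and Reiß (2018). They prove two-point lower bounds for stopping a truncated singular value decomposition by hiding signal in coefficients that have not yet been computed. We borrow this strategy, along with their use of chi-squared fluctuations to conceal a change in the level of the loss.

Gradient descent has no uncomputed coefficients, because every eigendirection affects both curves from the first step. Our main task is to conceal the resulting change in their *shape*. Moment matching, which we use for this purpose, is a standard lower-bound device (Lepski, Nemirovski and Spokoiny, 1999). The instability of extrapolating a population ridge-bias curve from inexact values is studied in arXiv:2612.50236. Here the limiting factor is the sampling noise of a single training run.

**Testing and covariance corrections.** Detecting a signal in $d$ dimensions takes energy $\sqrt d/N$, while estimating it costs $d/N$ (Ingster and Suslina, 2003). Liu and Cheng (2018) use this gap to build tests from early-stopped iterates. Our rule uses it to decide when to stop. The correction combines Mallows' optimism formula with the twicing identity for boosting (see Bühlmann and Yu, 2003).

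## 3 BASIC SETUP AND PRELIMS

### 3.1 Statistical framework

Let $f=f_{\rm tgt}-f_{\rm PT}$ be the difference between the target and the pretrained model. After subtracting $f_{\rm PT}$ from the labels, we have a training sample and a validation sample,
$$y_i=f(x_i)+w_i,\qquad y_i'=f(x_i')+w_i',\qquad i=1,\dots,N.$$
The inputs are i.i.d. with law $P$. The *error* of an estimate $h$ is $\|h-f\|_{L^2(P)}^2$.

### 3.2 Kernel gradient descent

Let $\mathbb K$ be a bounded kernel with separable reproducing kernel Hilbert space $\mathcal H$, and write $k_x=\mathbb K(\cdot,x)$. Unmarked norms and inner products of functions are those of $\mathcal H$. We absorb the learning rate into the kernel and assume $\mathbb K(x,x)\le1$. Fine-tuning is the recursion
$$h_0=0,\qquad h_{t+1}=h_t+\frac1N\sum_{i}\big(y_i-h_t(x_i)\big)k_{x_i}.\tag{1}$$
One step is one epoch. The recursion is exact for linear probing, and it is the infinite-width model of full fine-tuning.

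The operator $\Sigma=\mathbb E[k_x\otimes k_x]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We call $f$ **$p$-easy** if it is a combination of eigenfunctions with eigenvalues at least $1/p$. The case $f=0$, in which the pretrained model is already correct, is $p$-easy for every $p$.

### 3.3 Stopping rules

The two loss curves are
$$L_t=\frac1N\sum_i\big(y_i-h_t(x_i)\big)^2,\qquad V_t=\frac1N\sum_i\big(y_i'-h_t(x_i')\big)^2.$$
A **record** is any pair of sequences within $1/N$ of $(L_t)$ and $(V_t)$ at every step. This tolerance is the order of one example's contribution to the loss. Section 5.1 treats much smaller tolerances.

A **rule** reads a record one step at a time and decides when to halt. It then returns an iterate already computed, optionally truncated to $[-\log N,\log N]$. It may know the kernel, $P$, the noise law and all the inputs. Patience rules, the discrepancy principle and learning-curve extrapolation are examples.

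A rule **has rate $r_N$** if, for every $B$, the probability that some record leads it to error at least $r_N$ tends to zero uniformly over $\|f\|\le B$.

## 4 THEORETICAL GUARANTEES

### 4.1 Assumptions

**Assumption 4.1.** For some $\beta>1/2$, we have $\lambda_k\asymp k^{-2\beta}$.

Sun and Raskutti fit this law to the NTK of GPT-Neo.

**Assumption 4.2.** The noise variables are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of the inputs.

Theorem 2 uses only the upper bound on $\lambda_k$ and independent, centered, sub-Gaussian noise. Define
$$\rho=N^{-\frac{2\beta}{2\beta+1}},\qquad a(\gamma)=\frac12+\gamma\Big(\frac12-\frac1{8\beta}\Big),\qquad \gamma_*=\frac{2\beta}{2\beta+1}\cdot\frac{4\beta-2}{4\beta-1}.$$
The minimax rate is $\rho$, and the classical stopping time has order $1/\rho$ (Raskutti et al., 2014). Direct calculation gives $N^{-a(\gamma_*)}=\rho$.

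### 4.2 Lower bound

**Theorem 1.** *Fix $0\le\gamma<\gamma_*$, $\eta>0$ and $B>0$, and let $p=\lceil N^\gamma\rceil$. There are eigenfunctions $\phi=\phi^{(N)}$ of unit norm such that the following holds for every sequence of $p$-easy targets with $\|f\|\le B$.*

*(i) Under the target $f+\phi$, with probability tending to one, each of $h_0,\dots,h_p$ has error at least $N^{-a(\gamma)-\eta}$, with or without truncation.*

*(ii) The data under $f$ and under $f+\phi$ can be coupled so that, with probability tending to one, the inputs coincide and both loss curves agree within $1/N$ at all steps up to $p$.*

*Proof sketch.* Let $\lambda\approx N^{-a(\gamma)-\eta}$ be the eigenvalue of $\phi$.

1. After an undetectable shift of the noise, adding $\phi$ tilts both curves by $-2\lambda^2s$ at step $s$.
2. The same tilt can be produced with no new signal. We slightly change the variance of the training noise, and its correlation with the validation noise, in many eigendirections with eigenvalues just below $1/p$. Signed weights cancel the curvature that these directions would introduce. The change is spread over enough directions to be undetectable.
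3. A small change in the lengths of the two noise vectors aligns the starting values of the curves.

The full proof is in Appendix B.

### 4.3 A matching rule

Define the corrected curve
$$W_t=L_t+\tfrac12\big(V_{2t}-L_{2t}\big).$$
The **corrected rule with window $p$** examines $t=0,p,2p,\dots$ in turn. It halts at step $2(t+p)$ for the first $t$ such that
$$W_t-W_{t+p}\ \le\ \theta_t:=\log N\,\sqrt{\frac{(L_t-L_{t+p})_+}{N}}+\frac{\log^2N}{N},\tag{2}$$
and at step $N$ at the latest. It returns the truncated iterate with the smallest validation loss so far. All these quantities are computed from the record.

**Theorem 2.** *Let $1\le p\le1/(\rho\log^2N)$. Uniformly over $\|f\|\le B$ and over all records, the corrected rule has error*
$$O_P\Big(\rho+\frac{\log N}{\sqrt N}\;p^{-\frac12+\frac1{8\beta}}\Big).$$
*If $f$ is $p$-easy, the rule halts within $2p(\lceil\log N\rceil+1)$ steps with probability tending to one.*

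*Proof sketch.* By step $t$, fitting noise has lowered the training loss by $\sigma^2/N$ times the degrees of freedom at step $2t$. Half the generalization gap at step $2t$ estimates exactly this amount. Thus $W_t$ tracks the noise level plus the squared bias. Over one window, the correction removes a drift of order $p^{1/(2\beta)}/N$ and leaves a fluctuation of order $p^{1/(4\beta)}/N$. A small decrease in bias over the window forces the remaining bias to be small. The full proof is in Appendix C.

**Corollary 1.** *Let $0\le\gamma<\gamma_*$.*

*(a) Suppose a rule has rate $N^{-a}$ for some $a>a(\gamma)$. Then, on every bounded sequence of $N^\gamma$-easy targets, its probability of halting within $N^\gamma$ steps on the exact curves tends to zero.*

*(b) The corrected rule with window $\lceil N^\gamma\rceil$ has rate $N^{-a(\gamma)}\log^2N$. On those targets it halts within $O(N^\gamma\log N)$ steps with probability tending to one.*

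*(c) With window $\lceil N^{\gamma_*}\log^4N\rceil$, its error is $O_P(\rho)$.*

*Proof.* For (a), apply Theorem 1 with $\eta<a-a(\gamma)$. On the coupling event, the exact curves under $f$ up to step $p$ begin a valid record under $f+\phi$. If the rule halts on them, its error under $f+\phi$ exceeds $N^{-a}$ by (i). This must have vanishing probability. Parts (b) and (c) follow from Theorem 2. ∎

## 5 Specific fine-tuning settings

### 5.1 One trainable value per token

Let $P(x=j)=\lambda_j\asymp j^{-2\beta}$ on the positive integers, and let $\mathbb K(x,x')=\mathbf 1\{x=x'\}$. This is linear probing on one-hot features with Zipf frequencies.

**Theorem 3.** *For this kernel, Theorem 1(ii) holds with $1/N$ replaced by $N^{-A}$, for every fixed $A$.*

The proof is in Appendix D.

**Remark 5.1.** In this example the recording errors need not be adversarial. Suppose each loss is observed with independent Gaussian error of standard deviation $N^{-A}$. Applying Theorem 3 with $A+1$ shows that the observed curves up to step $p$, under $f$ and under $f+\phi$, are at total variation distance $o(1)$.

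### 5.2 Wide networks

Suppose a network's updates stay within $o_P(N^{-2})$ of $h_t$ for $t\le N$, both at the sample inputs and in $L^2(P)$. Its losses then differ from $L_t$ and $V_t$ by $o_P(1/N)$, so they form a record and Theorem 2 applies. Theorem 1 also applies, because its proof couples the curves to within $o_P(1/N)$. Infinite-width NTK theory is designed to supply such an approximation, and we do not reprove it.

## 6 Practical Insights

### 6.1 Few epochs limit the rate

By Corollary 1(a), a rule with rate $N^{-1/2-c}$ for some $c>0$ must run for a positive power of $N$, even when the pretrained model is already correct. Thus the exponent in Sun and Raskutti's theorems is the best available to a rule that stops after a few epochs, for every $\beta>1/2$.

### 6.2 Faster decay requires a longer wait

Sun and Raskutti report values of $\beta$ between $0.51$ and $0.62$. The table omits constants and subpolynomial factors.

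| $\beta$ | Minimax error | Classical stopping time | Necessary and sufficient wait |
|---|---|---|---|
| 0.51 (RTE) | $N^{-0.505}$ | $N^{0.505}$ | $N^{0.019}$ |
| 0.55 (MRPC) | $N^{-0.524}$ | $N^{0.524}$ | $N^{0.087}$ |
| 0.62 (Amazon) | $N^{-0.554}$ | $N^{0.554}$ | $N^{0.180}$ |
| 1 | $N^{-2/3}$ | $N^{2/3}$ | $N^{4/9}$ |

The last column is the time that a minimax rule must spend on an easy task. A hard task may still need the full classical stopping time.

## 7 DISCUSSION

We have determined, up to a factor $N^{o(1)}$, the trade-off between how early a rule can stop and how accurate it can be. The results concern full-batch gradient descent with squared loss. The lower bound uses Gaussian noise and finite accuracy in the recorded losses. It does not cover exact arithmetic, or procedures that run additional computations on the labels.

## References

- G. Blanchard, M. Hoffmann and M. Reiß (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electronic Journal of Statistics*. arXiv:1710.07278.
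- P. Bühlmann and B. Yu (2003). Boosting with the $L_2$ loss: regression and classification. *Journal of the American Statistical Association*.
- A. Caponnetto and Y. Yao (2010). Cross-validation based adaptation for regularization operators in learning theory. *Analysis and Applications*.
- A. Celisse and M. Wahl (2021). Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. *JMLR*.
- *How much is left to learn? Predicting model accuracy beyond the learning curve.* arXiv:2612.50236.
- Y. Ingster and I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- M. Liu and G. Cheng (2018). Early stopping for nonparametric testing. arXiv:1805.09950.
- S. Minsker (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*. arXiv:1112.5448.
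- M. Nguyen and N. Mücke (2026). A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017.
- L. Prechelt (1998). Early stopping, but when? In *Neural Networks: Tricks of the Trade.* Springer.
- G. Raskutti, M. Wainwright and B. Yu (2014). Early stopping and non-parametric regression: an optimal data-dependent stopping rule. *JMLR*. arXiv:1306.3574.
- Z. Sun and G. Raskutti (2026). A theoretical framework for LLM fine-tuning using early stopping for non-random initialization. arXiv:2602.13942.

## Appendix A: Preliminary Estimates

Put $\alpha=1/(2\beta)\in(0,1)$, so that $\rho^{1+\alpha}=1/N$. Constants in $\lesssim$ do not depend on $N$. Define
$$S=\frac1N\sum_ik_{x_i}\otimes k_{x_i},\qquad \xi=\frac1N\sum_iw_ik_{x_i},\qquad b=Sf+\xi.$$
Primes denote the validation versions. Write
$$\Gamma=S'-S,\qquad R=I-S,\qquad G_t=\sum_{i<t}R^i,\qquad \|v\|_A^2=\langle v,Av\rangle.$$
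Then $h_t=G_tb=(I-R^t)f+G_t\xi$, and
$$V_t-V_0=\|h_t\|_{S'}^2-2\langle b',h_t\rangle.\tag{3}$$
Removing the primes gives $L_t-L_0$. We call these two differences the *increments*.

Given the inputs, $\langle\xi,v\rangle$ is sub-Gaussian with parameter $\sigma\|v\|_S/\sqrt N$. Since $0\preceq S\preceq I$, scalar inequalities give
$$SG_t\preceq I,\qquad G_t\preceq t,\qquad SR^{2t}\preceq\frac1{2t+1},\qquad 0\preceq t-G_t\preceq t\min(1,tS).\tag{4}$$
For fixed $v$ and $0<\nu\le1$, computing second moments gives
$$\mathbb E\|(S-\Sigma)v\|^2\le\frac{\|v\|_\Sigma^2}N,\qquad \mathbb E\|(\Sigma+\nu)^{-1/2}(S-\Sigma)\|_{\rm HS}^2\le\frac{\operatorname{tr}\Sigma(\Sigma+\nu)^{-1}}N\lesssim\frac{\nu^{-\alpha}}N.\tag{5}$$

**Lemma 1.** *With probability tending to one, for all $\nu\in[\rho,1]$ and $v,v'\in\mathcal H$,*
$$|\langle v,(S-\Sigma)v'\rangle|\lesssim\sqrt{\frac{\log N}{N\nu}}\;\|v\|_{\Sigma+\nu}\|v'\|_{\Sigma+\nu},$$
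*and likewise for $S'$. In particular, the norms defined by $\Sigma+\nu$, $S+\nu$ and $S'+\nu$ agree up to factors $1+o(1)$.*

*Proof.* We use the following bound (Minsker, 2017, proof of Theorem 3.1 and Section 3.2). Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le U$ and $\|\sum\mathbb EX_i^2\|\le q$. If $z^2\ge q+Uz/3$, then
$$\Pr\Big(\Big\|\sum X_i\Big\|>z\Big)\le\frac{14\operatorname{tr}\sum\mathbb EX_i^2}{q}\exp\Big(-\frac{z^2/2}{q+Uz/3}\Big).$$
Take $X_i=(\Sigma+\nu)^{-1/2}(k_{x_i}\otimes k_{x_i}-\Sigma)(\Sigma+\nu)^{-1/2}$. Then $\mathbb EX_i^2\preceq\nu^{-1}\Sigma(\Sigma+\nu)^{-1}$. We may use $U=1/\nu$ and $q=N/\nu$, and the prefactor is at most $14N$. Choose $z=C\sqrt{N\log N/\nu}$ and take a union bound over dyadic $\nu$. ∎

We work on this event from now on. For $1\le t\le1/\rho$, we have
$$SG_t^2\preceq G_t\preceq2(S+1/t)^{-1}\preceq C(S'+1/t)^{-1}.$$
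Consequently,
$$\|G_tS'v\|_S\lesssim\|v\|_{S'},\qquad \|G_tv\|_{S'}^2\lesssim\langle v,G_tv\rangle.\tag{6}$$

**Lemma 2.** *For $t\ge1$, $\mathbb E\langle\xi,G_t\xi\rangle\lesssim t^\alpha/N$. With $T=\lceil1/\rho\rceil$,*
$$\max_{t\le6T}\|G_t\xi\|_{S+\rho}^2=O_P(\rho).$$

*Proof.* The expectation is at most $\sigma^2\mathbb E\operatorname{tr}(I-R^t)/N$. By Ky Fan's principle, the eigenvalues of $S$ after the $k$-th have expected sum at most $\sum_{j>k}\lambda_j$. Hence
$$\mathbb E\operatorname{tr}(I-R^t)\le k+t\sum_{j>k}\lambda_j.$$
Take $k=\lceil t^\alpha\rceil$. The second claim follows because (4) gives $\|G_t\xi\|_{S+\rho}^2\lesssim\langle\xi,G_{6T}\xi\rangle$. ∎

**Lemma 3.** *Let $\|f\|\le B$, $f_i=(I-\Sigma)^if$ and $\zeta_i=(S-\Sigma)f_i$. Then*
$$R^tf=f_t-\sum_{i<t}R^{t-1-i}\zeta_i,\qquad \mathbb E\|\zeta_i\|\le\frac B{\sqrt{N(i+1)}}.\tag{7}$$
*If $f$ is $p$-easy and $t=p\lceil\log N\rceil$, then $\|R^tf\|_S^2=O_P(1/N)$.*

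*Proof.* The identity telescopes, and the expectation bound follows from (5). For an easy target, $\|f_t\|\le B/N$. By (4), the expected $S$-norm of the sum in (7) is at most
$$\frac B{\sqrt N}\sum_{i<t}\frac1{\sqrt{(t-i)(i+1)}}\lesssim N^{-1/2}.\qquad∎$$

## Appendix B: Proof of Theorem 1

Write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|=O_P(Y\log^CN)$ for some constant $C$, simultaneously for all steps $1\le s\le p$. Gaussian terms are bounded by their conditional standard deviations and a union bound. We call a term *negligible* if it is $O_\prec(N^{-1-\eta})$.

### B.1 Parameters and part (i)

We may decrease $\eta$. Choose a unit eigenfunction $\phi$ whose eigenvalue satisfies
$$2N^{-a(\gamma)-\eta}\le\lambda\lesssim N^{-a(\gamma)-\eta},$$
and set $\tau=N^{-\eta}/p$. For small $\eta$, both $\lambda$ and $\tau$ exceed $\rho$. Using $N\lambda\ge\rho^{-\alpha}\ge p^\alpha$, we obtain
$$Np\lambda^2\asymp p^{\alpha/2}N^{-2\eta},\qquad p\lambda^{3/2}\lesssim N^{-1/2-2\eta},\qquad p\lambda\lesssim N^{-2\eta}.\tag{8}$$
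Let $\zeta=(S-\Sigma)\phi$. By (5) and Lemma 1,
$$\|\zeta\|\prec\sqrt{\lambda/N},\qquad \|S\phi\|\prec\lambda,\qquad \|\phi\|_S^2\lesssim\lambda,$$
and the primed versions also hold.

Under the target $f+\phi$,
$$|\langle h_s,\phi\rangle|\le(B+1)s\|S\phi\|+|\langle\xi,G_s\phi\rangle|\prec p\lambda.$$
Since $\phi\perp f$, the error of $h_s$ is at least $\lambda(1-\langle h_s,\phi\rangle)^2=(1-o_P(1))\lambda$. Lemma 2 gives $\max_{s\le p}\|h_s\|=O_P(1)$, so truncation is inactive. This proves (i).

For (ii), we start with data from $f$ and modify the labels in two ways. If $(b,b')$ becomes $(b+c,b'+c')$, then by (3) the validation increment changes by
$$\|G_sc\|_{S'}^2-2\langle c',G_sc\rangle-2\langle c',h_s\rangle-2\langle b'-S'h_s,G_sc\rangle.\tag{9}$$
The training increment changes by the same expression without primes. We also use
$$b'-S'h_s=S'R^sf+\xi'-S'G_s\xi.$$

### B.2 Step 1: adding the hidden signal

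Let $\mathcal E$ be the space of $p$-easy functions and $\Pi$ its orthogonal projection. Lemma 1 gives $\|v\|^2\le2p\|v\|_S^2$ on $\mathcal E$.

Let $\psi\in\mathcal E$ be the least-squares fit to $\phi$ on the training inputs, so that $\Pi S(\phi-\psi)=0$. Then $\|\psi\|_S^2=\langle\psi,\zeta\rangle$, and hence
$$\|\psi\|_S\le\sqrt{2p}\,\|\zeta\|.$$
Define $\psi'$ in the same way on the validation inputs.

Add $\phi-\psi$ to the training labels and $\phi-\psi'$ to the validation labels. Given the inputs, the resulting law differs from the law under $f+\phi$ by a Gaussian mean shift of squared length
$$N\|\psi\|_S^2+N\|\psi'\|_{S'}^2\prec p\lambda.$$
The total variation distance is therefore $o(1)$.

Here $c=S(\phi-\psi)$ is orthogonal to $\mathcal E$, and
$$c=\lambda\phi+e,\qquad e=(I-\Pi)\big(\zeta-(S-\Sigma)\psi\big).$$
Lemma 1 with $\nu=1/p$ gives $\|e\|\lesssim\|\zeta\|\prec\sqrt{\lambda/N}$. The same statements hold for $c'=\lambda\phi+e'$.

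Write $G_sc=s\lambda\phi+r_s$, where $r_s=\lambda(G_s-s)\phi+G_se$. By (4) and (8),
$$\|r_s\|_{S+1/s}\le\sqrt2\,s\lambda\|\phi\|_S+\sqrt{2s}\,\|e\|\prec N^{-1/2-\eta}.\tag{10}$$
The same bound holds with $e'$ in place of $e$. Thus $G_sc$ and $G_sc'$ have $S$-norms and $S'$-norms of size $O_\prec(N^{-1/2-\eta})$. In particular, the first term of (9) is negligible.

**The second term.** By (4),
$$|\langle c',G_sc\rangle-s\lambda^2|\le s^2\lambda^2\|\phi\|_S^2+s\lambda(\|e\|+\|e'\|)+s\|e\|\|e'\|,$$
which is negligible by (8).

**Noise in the last two terms.** These contributions are multiples of
$$\langle G_sc',\xi\rangle,\qquad \langle G_sc,\xi'\rangle,\qquad \langle G_sS'G_sc,\xi\rangle.$$
Given the inputs, they are centered Gaussians. Their standard deviations are negligible by (6) and (10).

**Signal in the last two terms.** This contribution is $-2$ times
$$\langle c',f-R^sf\rangle+\langle c,R^sf-R^{2s}f\rangle+\langle R^sf,\Gamma G_sc\rangle.\tag{11}$$
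For $j\le2p$,
$$\|R^jc-\lambda\phi\|\le\|e\|+2p\lambda\|S\phi\|\prec\sqrt{\lambda/N}.$$
Also $\langle c,f_t\rangle=0$ and $\langle\phi,\zeta_i\rangle=\langle\zeta,f_i\rangle$. So (7) gives, for all $t\le2p$,
$$|\langle c,R^tf\rangle|\prec p\lambda\|\zeta\|+\sqrt{\lambda/N}\sum_{i<2p}\|\zeta_i\|\prec\frac{p\lambda^{3/2}}{\sqrt N}+\frac{\sqrt{p\lambda}}N.$$
This is negligible, and the same argument applies to $c'$.

For the last term of (11), use Lemma 1 with $\nu=1/s$ and the bound $\|R^sf\|_{S+1/s}\lesssim s^{-1/2}$:
$$|\langle R^sf,\Gamma G_sc\rangle|\prec p\lambda\|\Gamma\phi\|+N^{-1/2}\|r_s\|_{S+1/s}.$$
This is negligible too.

All these estimates remain valid without primes. Hence **Step 1 changes both increments by $-2s\lambda^2$, up to negligible terms.**

### B.3 Step 2: imitating the signal with noise

**Blocks.** Fix an integer $m\ge1/\eta$ and put $J=\lceil\tau^{-\alpha}\rceil$. Choose a constant integer $\Lambda>2$ such that $\lambda_j\ge4\lambda_{j'}$ whenever $j'\ge\Lambda j/2$. Consider the $J$ disjoint blocks
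$$\{\Lambda^iJ+l:1\le i\le m\},\qquad l=1,\dots,J,$$
and call their union $\mathcal J$. All eigenvalues indexed by $\mathcal J$ have order $\tau$.

Let $(\mu_j,u_j)$ be the ordered eigenpairs of $S$ with $\mu_j>0$. Lemma 1 and the min–max principle give $\mu_j=(1+o(1))\lambda_j$ uniformly on $\mathcal J$. Within each block, the numbers $\mu_j/\tau$ are therefore bounded and separated from each other and from zero. The Vandermonde matrix $((\mu_j/\tau)^i)_{1\le i\le m}$ of each block thus has a bounded inverse.

Solve one linear system in each block, assigning it a share $1/J$ of the right-hand side below. This gives weights $\omega_j$, depending only on the inputs, with
$$\sum_{j\in\mathcal J}\omega_j\mu_j=\frac{N\lambda^2}{\sigma^2},\qquad \sum_{j\in\mathcal J}\omega_j\mu_j^i=0\quad(2\le i\le m).$$
By (8), they satisfy
$$\max_j|\omega_j|\lesssim\frac{N\lambda^2}{J\tau}\lesssim\frac{N^{-\eta}}{\sqrt J}.\tag{12}$$
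The binomial expansion of $(1-\mu_j)^{2s}$ to order $m$ has remainder $O((p\tau)^{m+1})=O(1/N)$. Therefore
$$\frac{\sigma^2}N\sum_j\omega_j\big(1-(1-\mu_j)^{2s}\big)=2s\lambda^2+O(N^{-1-\eta}).\tag{13}$$

**The modification.** Given the inputs, the variables $z_j=\langle\xi,u_j\rangle/\sqrt{\mu_j}$ are i.i.d. $\mathcal N(0,\sigma^2/N)$. Define
$$g=\sum_{j\in\mathcal J}\frac{\omega_jz_j}{\sqrt{\mu_j}}\,u_j.$$
Starting again from data with target $f$, add $g/2$ to the training labels and $g$ to the validation labels. For any function $|q|\le1$, Lemma 1 with $\nu=\tau$ gives
$$\|q(S)g\|_S^2+\|q(S)g\|_{S'}^2\lesssim\sum_j\omega_j^2z_j^2\prec N^{-1-2\eta}.\tag{14}$$

The modification multiplies the noise vector $(w,w')$ by a matrix $I+M$ that depends only on the inputs. Taking conditional expectations in (14) gives $\|M\|_{\rm HS}^2\lesssim N^{-2\eta}$. The Kullback–Leibler divergence from the original law is
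$$\operatorname{tr}M+\tfrac12\|M\|_{\rm HS}^2-\log\det(I+M)=O(\|M\|_{\rm HS}^2).$$
The modified data are thus within $o(1)$ in total variation of data from $f$.

**Its effect.** Apply (9) with $c=Sg/2$ and $c'=S'g$. The first two terms are negligible by (14). The last two equal
$$-2\langle S'g,h_s\rangle-\langle b'-S'h_s,(I-R^s)g\rangle$$
for validation, and $-\langle g,(I-R^{2s})b\rangle$ for training.

Each contribution involving $f$ is a multiple of $\langle q_1(S)g,\hat Sq_2(S)f\rangle$, where $|q_1|,|q_2|\le1$ and $\hat S\in\{S,S'\}$. Put $t=p\lceil\log N\rceil$, so that $(1-\mu_j)^t\ge1/2$ on $\mathcal J$. Lemma 3 and (5) give
$$\sum_{j\in\mathcal J}\frac{\langle u_j,\hat Sq_2(S)f\rangle^2}{\mu_j}\lesssim\|R^tf\|_S^2+\|(\Sigma+\tau)^{-1/2}\Gamma\|_{\rm HS}^2\prec\frac JN.$$
By (12), these contributions are centered Gaussians with negligible standard deviations.

The term $\langle\xi',(I-R^s)g\rangle$ is negligible by (14), after conditioning on the training noise. What remains is
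$$-\langle(I+R^s)g,\hat SG_s\xi\rangle,$$
with $\hat S=S'$ for validation and $\hat S=S$ for training.

This is a quadratic form in the standard Gaussians $\sqrt Nz_j/\sigma$. Its matrix has Hilbert–Schmidt norm $O(N^{-1-\eta})$, by (14) and the bound $\|G_s\xi\|_{\hat S}^2\lesssim\sum_jz_j^2$ from (6). By the Hanson–Wright inequality, it differs negligibly from its conditional mean,
$$-\frac{\sigma^2}N\sum_j\omega_j\big(1-(1-\mu_j)^{2s}\big)\frac{\langle u_j,\hat Su_j\rangle}{\mu_j}.$$
By Lemma 1 and (12), replacing the last ratio by one costs $O_\prec\big(N^{-1-\eta}\sqrt{J/(N\tau)}\big)$. This is negligible because $\tau\ge\rho$.

By (13), **Step 2 also changes both increments by $-2s\lambda^2$, up to negligible terms.**

### B.4 Step 3: aligning the starting values

Since $\langle Sf,\phi-\psi\rangle=0$, Steps 1 and 2 change $L_0$ by
$$\|\phi-\psi\|_S^2+2\langle\xi,\phi-\psi\rangle\qquad\text{and}\qquad\langle Sf,g\rangle+\langle\xi,g\rangle+\tfrac14\|g\|_S^2,$$
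respectively. The changes in $V_0$ have the same form. Every term is homogeneous in each of $w$ and $w'$. Every term is also $O_\prec(N^{-1/2-\eta})$: use $\|\phi-\psi\|_S^2\lesssim\lambda$ for Step 1, and (14) with Cauchy–Schwarz for Step 2.

It follows that rescaling $w$ and $w'$ by factors $1+O_P(N^{-1/2})$ changes these terms negligibly. Let $d$ be the Step 1 change in $L_0$ minus the Step 2 change, evaluated after normalizing both noise vectors to length $\sigma\sqrt N$. Define $d'$ likewise for $V_0$. Then $d,d'\prec N^{-1/2-\eta}$, and they depend only on the inputs and the directions of the noise vectors.

Let $\tilde w,\tilde w'$ have those same directions, with
$$|\tilde w|^2=|w|^2+Nd,\qquad |\tilde w'|^2=|w'|^2+Nd'.$$
The right-hand sides are positive with probability tending to one.

Given the inputs and directions, $|w|^2/\sigma^2$ and $|w'|^2/\sigma^2$ are independent $\chi_N^2$ variables. Their density is unimodal with maximum $O(N^{-1/2})$, so a shift of $o(\sqrt N)$ changes their law by $o(1)$. Hence $(\tilde w,\tilde w')$ and $(w,w')$, jointly with the inputs, are within $o(1)$ in total variation.

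This rescaling uses factors $1+O_\prec(N^{-1/2-\eta})$. The noise-dependent terms of the increments are multiples of
$$\langle\xi',(I-R^s)f\rangle,\qquad\langle S'R^sf,G_s\xi\rangle,\qquad\langle\xi',G_s\xi\rangle,\qquad\|G_s\xi\|_{S'}^2,$$
and their unprimed versions. Each is $O_\prec(N^{-1/2})$, by (6), Lemma 2 and $p^\alpha\le\sqrt N$. The rescaling therefore changes the increments negligibly. Since $\langle\xi,f\rangle$ and $\langle\xi',f\rangle$ are also $O_\prec(N^{-1/2})$, it changes $L_0$ and $V_0$ by $d$ and $d'$, up to negligible terms.

Finally, apply Step 1 to the data with noise $(w,w')$, and Step 2 to the data with noise $(\tilde w,\tilde w')$. The resulting curves agree up to $O_\prec(N^{-1-\eta})$. The two data sets have the same inputs, and their laws are within $o(1)$ of the laws under $f+\phi$ and $f$. Maximal couplings to those exact laws prove (ii). ∎

## Appendix C: Proof of Theorem 2

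### C.1 The corrected curve tracks the bias

Since $2G_t-SG_t^2=G_{2t}$, equation (3) gives
$$L_t=L_0-\langle b,h_{2t}\rangle,\qquad W_t=W_0-\langle b',h_{2t}\rangle+\tfrac12\langle h_{2t},\Gamma h_{2t}\rangle.$$
Let $t_*$ be the first multiple of $p$ that is at least $T$. Then $2(t_*+p)\le6T\le N$ for large $N$. For $t\le t_*$, put
$$H=R^{2t}G_{2p},\qquad D=Hb=h_{2t+2p}-h_{2t},\qquad \bar h=\tfrac12(h_{2t}+h_{2t+2p}).$$
The decreases in training loss and in squared bias over the window are
$$E_t=L_t-L_{t+p}=\langle b,Hb\rangle,\qquad \Delta_t=\|R^tf\|_S^2-\|R^{t+p}f\|_S^2=\langle Sf,HSf\rangle.$$
Substituting $b'=Sf+\Gamma f+\xi'$ gives the exact identity
$$W_t-W_{t+p}=\Delta_t+\langle\xi,HSf\rangle+\langle\xi',D\rangle+\langle f-\bar h,\Gamma D\rangle.\tag{15}$$

By (4) and Lemma 2, uniformly in $t\le t_*$,
$$\|HSf\|_S^2\le\Delta_t,\qquad \|D\|_{S+1/p}^2\le3E_t,\qquad E_t\le2\Delta_t+O_P(p^\alpha/N).\tag{16}$$
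Also $\|R^tf\|_S^2\le\Delta_t+B^2/(2p)$. Together with Lemma 2, this gives
$$\|f-\bar h\|_{S+1/p}^2\le2\Delta_t+O_P(1/p).$$

Bound the two noise terms in (15) by sub-Gaussian tails and a union bound over $t$. Bound the last term by Lemma 1 with $\nu=1/p$, using $pE_t\le2p\Delta_t+O_P(1)$. The result is
$$|W_t-W_{t+p}-\Delta_t|\le o_P(1)\,\Delta_t+O_P\Big(\sqrt{\tfrac{\log N}N}\Big)\big(\sqrt{\Delta_t}+\sqrt{E_t}\big).$$

Passing to a record changes $W_t-W_{t+p}$ by at most $4/N$, and $\theta_t$ by at most $\sqrt2\log N/N$. Both are $o(\theta_t)$. Mark recorded quantities with tildes. With probability tending to one, for every record and every $t\le t_*$,
$$|\tilde W_t-\tilde W_{t+p}-\Delta_t|\le\tfrac12\Delta_t+\tfrac12\tilde\theta_t.\tag{17}$$

### C.2 Halting on easy targets

Take $t=p\lceil\log N\rceil\le t_*$. Lemma 3 gives $\Delta_t=O_P(1/N)$, which is at most $\tilde\theta_t/3$ with probability tending to one. Then (17) implies (2), so the rule has halted by step $2(t+p)$.

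### C.3 Error of the returned iterate

Suppose that (2) holds at some $t\le t_*$. By (17), $\Delta_t\le3\tilde\theta_t$. Combining this with (16) gives
$$\Delta_t=O_P\big(p^{\alpha/2}\log^2N/N\big)=o_P(\rho).$$
For $0<x\le1$, the bound $(1-x)^{2p}\le1/(1+2px)$ implies
$$\frac x{1-(1-x)^{2p}}\le x+\frac1{2p}.$$
Cauchy–Schwarz in the eigenbasis of $S$ now gives
$$\|R^tf\|_S^4\le\Delta_t\Big(\|R^tf\|_S^2+\frac{B^2}{2p}\Big),\qquad\text{so}\qquad\|R^tf\|_S^2\le\Delta_t+B\sqrt{\frac{\Delta_t}{2p}}.$$
If the rule instead continues beyond $t_*$, take $t=t_*$. Then $\|R^tf\|_S^2\le B^2\rho$ by (4).

In either case, Lemmas 1 and 2 show that the rule has computed an iterate with
$$\|f-h_t\|_{S'}^2=O_P(r),\qquad r=\rho+N^{-1/2}p^{-1/2+\alpha/4}\log N.$$

It remains to account for the choice of iterate. We have
$$V_s=\|f-h_s\|_{S'}^2+2\langle\xi',f-h_s\rangle+|w'|^2/N.$$
With probability tending to one, the middle term is at most $C\sqrt{\log N/N}\,\|f-h_s\|_{S'}$ in absolute value for all $s\le N$. The minimizer $\hat s$ of any recorded validation curve therefore satisfies
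$$\|f-h_{\hat s}\|_{S'}^2\le3\|f-h_t\|_{S'}^2+C\log N/N.$$

Once $\log N\ge B$, truncation does not increase the pointwise error and bounds it by $2\log N$. Condition on the training sample, and apply Bernstein's inequality with a union bound over $s\le N$. The population error of the truncated iterate is then at most
$$2\|f-h_{\hat s}\|_{S'}^2+C\log^3N/N=O_P(r).\qquad∎$$

## Appendix D: Proof of Theorem 3

Keep $\lambda$, $\tau$, $J$ and the blocks from Appendix B, now with $m\ge A/\eta$. The function $\phi$ is the indicator of a token $k\notin\mathcal J$. Call the tokens in $\mathcal J\cup\{k\}$ *selected*. The easy target $f$ vanishes on them.

Condition on the inputs. In this appendix, $\mu_j$ and $\mu_j'$ denote the empirical frequencies of token $j$. By Lemma 1, both equal $(1+o(1))\lambda_j$ for the selected tokens.

For each observed token, let $z_j$ be $\sqrt{\mu_j}$ times its mean training label, and define $z_j'$ likewise. These are independent Gaussians with variance $\sigma^2/N$. Only the law of $(z_k,z_k')$ differs between the two targets.

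**Reduction to finitely many statistics.** Put $a_j=1-\mu_j$ and $q_j=\sqrt{\mu_j'/\mu_j}$. A selected token contributes
$$-z_j^2(1-a_j^{2s})\qquad\text{and}\qquad q_j^2z_j^2(1-a_j^s)^2-2q_jz_jz_j'(1-a_j^s)$$
to the training and validation increments, respectively. Expand $a_j^s$ and $a_j^{2s}$ to order $m$. The total remainder is $O_\prec((p\tau)^{m+1})=o_P(N^{-A})$.

For $1\le i\le m$, define sums over the selected tokens:
$$M_i=\sum z_j^2(\mu_j/\tau)^i,\qquad M_i'=\sum q_j^2z_j^2(\mu_j/\tau)^i,\qquad M_i''=\sum q_jz_jz_j'(\mu_j/\tau)^i.$$
The truncated training contribution depends only on the $M_i$. The truncated validation contribution is
$$\sum_{i=1}^m(-\tau)^i\Big[\Big(\tbinom{2s}i-2\tbinom si\Big)M_i'+2\tbinom siM_i''\Big].$$
Each $\binom{2s}i$ is a fixed linear combination of $\binom s1,\dots,\binom si$. This contribution therefore depends only on
$$Q_l=M_l''+\sum_{i=l}^mc_{il}\tau^{i-l}M_i',\qquad 1\le l\le m,$$
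for suitable constants $c_{il}$. Let $Z=N(M_1,\dots,M_m,Q_1,\dots,Q_m)$.

**The blocks conceal token $k$.** The vector $Z$ is a sum of $J$ independent block contributions and an independent contribution from token $k$. Under either target, the latter has size $O_\prec(N\lambda^2/\tau)=o_P(\sqrt J)$, by (12).

Each block contribution is a quadratic map, with bounded coefficients, of the $2m$ standard Gaussians $\sqrt N(z_j,z_j')/\sigma$. Consider its Jacobian at the point where the training coordinates equal one and the validation coordinates equal zero. It is block triangular, and its diagonal blocks are the Vandermonde matrix of Appendix B.3 with columns rescaled by factors of order one. Its inverse is therefore uniformly bounded.

By the inverse function theorem, the law of each block contribution dominates a constant multiple of Lebesgue measure on a ball of constant radius. It is thus a mixture that puts weight $c>0$ on a translate of a fixed density $\varphi$, where $\sqrt\varphi$ is smooth and compactly supported.

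With probability tending to one, $J'\ge cJ/2$ blocks are drawn from this component. A shift $v$ of the sum can be divided equally among them. By subadditivity over independent coordinates, the resulting squared Hellinger distance is at most
$$CJ'|v/J'|^2\lesssim|v|^2/J.$$
Deleting the contribution of token $k$ therefore changes the law of $Z$ by $o(1)$ in total variation, under either target.

**Starting values.** We have $L_0=U+\sum_jz_j^2$, where $U$ is the within-token sum of squares divided by $N$. It is independent of the token means. With probability tending to one, $NU/\sigma^2$ is chi-squared with order $N$ degrees of freedom, since token 1 occurs order $N$ times.

The selected tokens contribute $O_P(J/N+\lambda)=o_P(N^{-1/2})$ to $L_0$. As in Appendix B.4, deleting this contribution changes the joint law of $L_0$ and the token means by $o(1)$. The same holds for $V_0$.

Consequently, the inputs, the unselected token means, $Z$, $L_0$ and $V_0$ have joint laws at total variation distance $o(1)$ under the two targets. They determine both curves up to step $p$ within $o_P(N^{-A})$. A maximal coupling completes the proof. ∎
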